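\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{\bf How to Sell the Better of Two Products to Half of a\\ Directed Network of Rebels and Conformists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers two similar products to the consumers of a social network, one consumer at a time, and controls only the order. Cao, Chen and Wang showed that if the network is undirected and each consumer goes against the majority of her neighbors, then the better product can be sold to half of the market. They asked what happens in directed networks.

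We prove that one half can be reached in every directed network, with far more general externalities. Each consumer may value a product by her own function of the set of its owners whom she follows. The function may be any nondecreasing one, or any decreasing one whose decrements exceed twice the quality gap between the products. The schedule is found in polynomial time. The fraction is tight, and improving the resulting approximation ratio $2$ by any constant is NP-hard, already for weighted minority rules. For the unweighted minority rule on directed networks we also show that the worse product can be sold to a third of the market if everyone follows someone, and that the best of any fixed number of products can win an inverse-polylogarithmic share.
\end{abstract}

\section{Introduction}
A product that is bought in order to stand out loses value whenever someone in the buyer's circle acquires it. Such a product has \emph{negative externalities}. Its sales depend on who decides first, so a seller can affect them simply by choosing the order in which consumers are approached.

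Attention among consumers is seldom mutual or uniform. One person may watch another who has never heard of her, care more about a rival than about ten acquaintances, or mind only certain combinations of owners. This paper asks whether, under such influences, a small advantage in quality can still be turned into half of the market by scheduling alone.

\bigskip\noindent{\bf Motivation and related work}\quad
Chierichetti, Kleinberg and Panconesi \cite{ckp} studied how to order purchase decisions on a graph when externalities are positive; see also \cite{hms,pv}. Cao, Chen and Wang \cite{ccw} introduced the problem for negative externalities, and a pricing variant appears in \cite{cchw}. In \cite{ccw} the network is undirected and every consumer buys the product that is rarer among her neighbors, with ties going to the better product. Among $n$ consumers, the better product can then be sold to $n/2$, and the worse one to $n/3$ if no node is isolated. Both exact maximization problems are NP-hard. That paper ends by asking about directed networks and about three or more products. We know of no earlier guarantee for directed networks.

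We take one central idea from \cite{ccw}: build two schedules together, so that consumers make opposite decisions in them. When all remaining consumers are tied, the construction of \cite{ccw} restarts from an edge, whose ends are scheduled in the two possible orders. In a directed network there may be no two consumers who watch each other. The natural substitute is an even directed cycle, but digraphs of arbitrarily large minimum out-degree can lack one \cite{tho}. Chen, Ma and Zang \cite{cmz} proved that a digraph without even cycles splits into two acyclic sets, which would dispose of that case. The difficulty is that an even cycle may be useless when it does exist, because its chords can create cycles among consumers who should all buy the same product. Lemma~\ref{lem:pair} overcomes this.

Our consumers include both types of players in the fashion game, rebels and conformists \cite{jac,zcqy}. We study sales only. The other goal of \cite{ccw}, an outcome that nobody regrets, is already impossible for three rebels on a directed triangle; see \cite{kpr} for equilibria of anti-coordination games on digraphs.

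\bigskip\noindent{\bf Model formulation}\quad
The network is a digraph $D=(V,E)$ with $n$ nodes (consumers), $m$ arcs and no loops. An arc $(v,u)$ means that $v$ \emph{follows} $u$, and then $v$ is a \emph{follower} of $u$. Let $F(v)$ be the set of nodes that $v$ follows. An undirected network is the case in which following is always mutual.

There are two products, $\Y$ and $\N$. Consumer $v$ has a \emph{quality gap} $\delta_v\ge0$ in favor of $\Y$, and a social value function $s_v:2^{F(v)}\to\mathbb R$ that she applies to both products. For $S\subseteq V$ we write $s_v(S)$ for $s_v(S\cap F(v))$. If $Y$ and $N$ are the sets of earlier buyers of $\Y$ and $\N$, then $v$ \emph{prefers} $\Y$ if
\begin{equation}\label{eq:rule}
\delta_v+s_v(Y)\ge s_v(N),
\end{equation}
and prefers $\N$ otherwise. When asked, she buys the product that she prefers. Algorithms access $s_v$ by evaluating it.

\medskip\noindent{\em Rebels and conformists.}\quad
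Consumer $v$ is a \emph{conformist} if $s_v$ is nondecreasing. She is a \emph{rebel} if
\begin{equation}\label{eq:rebel}
s_v(S)-s_v(S\cup\{u\})>2\delta_v\qquad\text{for all }S\subseteq F(v)\text{ and }u\in F(v)\setminus S.
\end{equation}
When $\delta_v=0$, so that quality only breaks ties, this just says that $s_v$ is strictly decreasing. We assume no additivity or submodularity, and no relation between the functions of different consumers.

A \emph{weighted rebel} has $\delta_v=0$ and $s_v(S)=-\sum_{u\in S}w_{vu}$ for $S\subseteq F(v)$, with positive weights $w_{vu}$. She prefers $\Y$ exactly when her \emph{balance}
\[
b(v)=\sum_{u\in Y\cap F(v)}w_{vu}-\sum_{u\in N\cap F(v)}w_{vu}
\]
is at most $0$. She is a \emph{plain rebel} if all her weights are $1$. The model of \cite{ccw} consists of plain rebels on an undirected network.

\medskip\noindent{\em Scheduling.}\quad
A \emph{schedule} is an ordering of $V$, and a \emph{partial schedule} is an ordering of a subset of $V$. Consumers are asked in this order. Appending the missing consumers turns a partial schedule into a schedule and changes no decision already made. The seller wants to maximize the number of buyers of her more profitable product.

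\bigskip\noindent{\bf Results and contribution}\quad
Our main result (Theorem~\ref{thm:main}) is that every directed network of rebels and conformists has two schedules such that each consumer buys $\Y$ in at least one. They can be found in polynomial time, and the better of them sells $\Y$ to at least $n/2$ consumers. The number $n/2$ is tight. The approximation ratio $2$ is also optimal unless $\mathrm{P}=\mathrm{NP}$, even for weighted rebels (Theorem~\ref{thm:hard}). This determines both the worst-case sales and the approximability of the problem for $\Y$.

The guarantee does not follow from the symmetry between the products alone: with nonmonotone functions $s_v$, every schedule may sell $\Y$ to fewer than $2\sqrt n$ consumers (Proposition~\ref{prop:grid}). For additive influences of unit size, however, we can allow mixed signs and arbitrary quality gaps (Proposition~\ref{prop:unit}).

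Two further results concern plain rebels on directed networks. If everyone follows someone, then $\N$ can be sold to $n/3$ consumers, which is tight (Theorem~\ref{thm:N}). With $k$ products, $k$ fixed, the best product can be sold to $\Omega(n/\log^{k-2}n)$ consumers (Theorem~\ref{thm:k}). For $k\ge3$ this falls short of a constant share, and we do not claim that it is tight.

\section{Maximization}
A set of nodes is \emph{acyclic} if it induces no directed cycle; two nodes that follow each other count as a cycle. An acyclic set can be ordered so that no member follows an earlier member. Appending the set in such an order is called appending it as a \emph{batch}. Every member of a batch buys the product that she preferred just before the batch began.

If $X$ is an inclusion-maximal acyclic set and $v\notin X$, then $X\cup\{v\}$ contains a cycle through $v$. Hence every node outside $X$ follows a node of $X$.

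\subsection{When $\Y$ is more profitable}
We first show that no constant ratio below $2$ can be expected, and then achieve ratio $2$.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the maximum number of $\Y$ decisions in a directed network within a factor $2-\varepsilon$. This holds even if all consumers are weighted rebels with integer weights at most $n^2$.
\end{theorem}
\begin{proof}
For every fixed integer $K\ge2$, given a graph $H$ and a positive integer $a\le|V(H)|$, it is NP-hard to distinguish $\alpha\ge a$ from $\alpha\le a/K$, where $\alpha$ is the independence number of $H$ \cite{as}. Let $h=|V(H)|\ge2$. Each vertex $u$ of $H$ \emph{owns} exactly $h$ \emph{items}: its incident edges and $h-\deg(u)$ private items. Let $g\le h+h^2$ be the total number of vertices and items, and put $M=K(2g+1)$ and $L=Ma$. The network has three kinds of consumers.
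\begin{itemize}
\item Each vertex of $H$ is a consumer who follows nobody, and so buys $\Y$.
\item Each item follows its one or two owners with weight $1$. It buys $\N$ exactly when one of its owners precedes it.
\item There is a \emph{crowd} of $L$ consumers. Each follows the other crowd members with weight $1$, every vertex with weight $(h-1)M$, and every item with weight $M$.
\end{itemize}

Suppose that $\alpha\ge a$. Schedule an independent set of size $a$, then its $ha$ items, and then the crowd. The $i$-th crowd member has balance $-Ma+(i-1)\le0$. So at least $L$ consumers buy $\Y$.

Suppose that $\alpha\le a/K$, and consider any moment of any schedule. Let $S$ be the set of vertices of $H$ scheduled so far, and let $e(S)$ be the number of edges inside $S$. Deleting one end of each such edge shows that $|S|-e(S)\le\alpha$. At most $h|S|-e(S)$ items have bought $\N$. Thus the vertices and items contribute at least
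\[
(h-1)M|S|-M\bigl(h|S|-e(S)\bigr)\ge-M\alpha
\]
to the balance of a crowd member. She can therefore buy $\Y$ only while $\Y$ leads by at most $M\alpha$ within the crowd, and the final lead is at most $M\alpha+1$. The total number of $\Y$ decisions is at most
\[
g+\frac{L+M\alpha+1}{2}\le L\Bigl(\frac12+\frac1K\Bigr).
\]
Taking $K$ large proves the theorem.
\end{proof}

Our algorithm rests on the following structure. A \emph{mirror pair} in a digraph is a pair $(P,Q)$ of disjoint acyclic sets, with $P\ne\emptyset$, such that each node of $P\cup Q$ satisfies at least one of these conditions:
\begin{itemize}
\item[(M1)] it follows a node in the other set of the pair;
\item[(M2)] it has no follower outside $P\cup Q$.
\end{itemize}
The set $Q$ may be empty. A node satisfying (M1) will make opposite decisions in our two schedules. A node satisfying only (M2) need not, but no remaining rebel will see this.

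\begin{lemma}\label{lem:pair}
Every nonempty loopless digraph has a mirror pair, and one can be found in linear time.
\end{lemma}
\begin{proof}
If two nodes follow each other, take them as the two singletons. Assume that there are no such nodes.

Choose a strong component that no arc enters from outside, and a node $u$ in it. Let $W$ be the set of followers of $u$. If $W$ is acyclic, then $(\{u\},W)$ is a mirror pair: $u$ satisfies (M2), and the nodes of $W$ satisfy (M1).

Otherwise let $C$ be a directed cycle inside $W$. By the choice of the component, $W$ lies in it, so $u$ can reach $C$. Let
\[
u=p_0,\ p_1,\ \ldots,\ p_\ell
\]
be a shortest directed path from $u$ to $C$. Then $\ell\ge1$, the path meets $C$ only in $p_\ell$, and
\begin{equation}\label{eq:short}
\text{there is no arc }(p_i,p_j)\text{ with }i+2\le j\le\ell.
\end{equation}
If $\ell$ is odd, put $t=\ell$. If $\ell$ is even, put $t=\ell+1$ and let $p_t$ be the successor of $p_\ell$ on $C$. In both cases $t$ is odd, the nodes $p_0,\ldots,p_t$ are distinct, and $p_t\in W$. Hence $p_0p_1\cdots p_tp_0$ is an even directed cycle. Let $P$ consist of its nodes of even index and $Q$ of its nodes of odd index. All of them satisfy (M1).

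It remains to show that $P$ and $Q$ are acyclic. If $t=\ell$, then by (\ref{eq:short}) every arc inside $P$ or inside $Q$ decreases the index, and we are done. Let $t=\ell+1$. The same argument applies to $P$. Since $p_{\ell+1}$ lies on $C$ and the path is shortest, there is no arc $(p_i,p_{\ell+1})$ with $i\le\ell-2$. So the only arc inside $Q$ that could increase the index is $(p_{\ell-1},p_{\ell+1})$. If this arc is present, its reverse is absent by our first assumption. Exchanging these last two nodes of $Q$ then gives an order in which every arc inside $Q$ points backwards. Thus $Q$ is acyclic too.

Each step, including finding the strong components, the cycle and the path, takes linear time.
\end{proof}

The algorithm schedules all rebels before any conformist. Throughout, $Y_i$ and $N_i$ are the current sets of buyers of $\Y$ and $\N$ under $\pi_i$.

\begin{algorithm}\label{alg:Y}
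{\em Input}: A directed network $D$ of rebels and conformists. {\em Output}: Schedules $\pi_1,\pi_2$.
\end{algorithm}
\hrule
\begin{enumerate}
\item Let $R$ be the set of rebels, and let $\pi_1,\pi_2$ be empty.
\item {\bf While} $R\ne\emptyset$ {\bf do}
\item\label{st:free} \quad {\bf If} some $v\in R$ prefers different products after $\pi_1$ and after $\pi_2$,

\quad {\bf then} append $v$ to both and delete $v$ from $R$;
\item\label{st:pair} \quad {\bf else} find a mirror pair $(P,Q)$ in the induced digraph $D[R]$,

\quad append batches $P,Q$ to $\pi_1$ and batches $Q,P$ to $\pi_2$, and delete $P\cup Q$ from $R$.
\item {\bf End-while}
\item\label{st:conf} Let $C_1$ be the unscheduled consumers who prefer $\Y$ after $\pi_1$, and $C_2$ the other unscheduled consumers. Append $C_1,C_2$ to $\pi_1$ and $C_2,C_1$ to $\pi_2$, each set in any order.
\end{enumerate}
\hrule

\begin{clm}\label{clm:inv}
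Before and after every iteration of the while-loop, both $\pi_1$ and $\pi_2$ consist of exactly the rebels outside $R$, and
\begin{itemize}
\item[(i)] every scheduled node belongs to $Y_1\cup Y_2$;
\item[(ii)] every scheduled node with a follower in $R$ makes opposite decisions under $\pi_1$ and $\pi_2$.
\end{itemize}
\end{clm}
\begin{proof}
The statements hold initially, and Step~\ref{st:free} clearly preserves them. Consider an execution of Step~\ref{st:pair}, and let $Y_i,N_i$ refer to the moment before it. By (ii), every $v\in R$ has
\begin{equation}\label{eq:mirror}
s_v(Y_1)=s_v(N_2)\quad\text{and}\quad s_v(N_1)=s_v(Y_2).
\end{equation}
Since $\delta_v\ge0$, it follows from (\ref{eq:rule}) that $v$ cannot prefer $\N$ after both partial schedules. As Step~\ref{st:free} does not apply, she prefers $\Y$ after both. Together with (\ref{eq:mirror}), this gives
\begin{equation}\label{eq:tied}
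s_v(Y_i)-\delta_v\le s_v(N_i)\qquad(v\in R,\ i=1,2).
\end{equation}

All of batch $P$ now buys $\Y$ under $\pi_1$, and all of batch $Q$ buys $\Y$ under $\pi_2$. This preserves (i). If $v\in Q$ follows a node of $P$, then (\ref{eq:rebel}) and (\ref{eq:tied}) yield
\[
\delta_v+s_v(Y_1\cup P)<s_v(Y_1)-\delta_v\le s_v(N_1),
\]
so $v$ buys $\N$ under $\pi_1$. In the same way, a node of $P$ that follows a node of $Q$ buys $\N$ under $\pi_2$. Hence the nodes satisfying (M1) make opposite decisions. The other nodes of $P\cup Q$ satisfy (M2), and have no follower in $R\setminus(P\cup Q)$. This preserves (ii).
\end{proof}

\begin{clm}\label{clm:conf}
For $i=1,2$, every member of $C_i$ buys $\Y$ under $\pi_i$.
\end{clm}
\begin{proof}
At the start of Step~\ref{st:conf} all unscheduled consumers are conformists, and Claim~\ref{clm:inv} gives $N_1\subseteq Y_2$ and $N_2\subseteq Y_1$. A consumer $v\in C_2$ has $s_v(N_1)>\delta_v+s_v(Y_1)$. By monotonicity,
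\[
s_v(Y_2)\ge s_v(N_1)>s_v(Y_1)\ge s_v(N_2).
\]
So at this moment every member of $C_i$ prefers $\Y$ after $\pi_i$, for both values of $i$. Further purchases of $\Y$ preserve this preference of a conformist.
\end{proof}

\begin{theorem}\label{thm:main}
Every directed network in which each consumer is a rebel or a conformist has two schedules such that each consumer buys $\Y$ in at least one of them. They can be found with $O(n^2)$ evaluations of the functions $s_v$ and $O(n(n+m))$ further time. In particular, one of them has at least $n/2$ decisions of $\Y$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pair}, every iteration of Algorithm~\ref{alg:Y} can be carried out, and it shrinks $R$. There are at most $n$ iterations, each using $O(n)$ evaluations and $O(n+m)$ further time. Claims~\ref{clm:inv}(i) and~\ref{clm:conf} show that the output has the required property.
\end{proof}

Plain rebels in a complete network alternate between the two products, so the bound is tight. The two schedules do not depend on the seller's profits. If selling $\Y$ to $v$ earns an extra profit $r_v\ge0$, then one of the same two schedules earns at least $\frac12\sum_v r_v$.

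Some hypothesis on the functions $s_v$ is necessary, even though rule (\ref{eq:rule}) never favors $\N$.

\begin{proposition}\label{prop:grid}
For every $r\ge1$ there is a network of $n=r^2$ consumers, with all $\delta_v=0$ and with functions $s_v$ that need not be monotone, in which every schedule has at most $2r-1$ decisions of $\Y$.
\end{proposition}
\begin{proof}
Arrange the consumers in $r$ numbered rows of size $r$, and let everyone follow everyone else. Let $\rho(S)$ be the number of rows that meet $S$. The \emph{leading row} of a nonempty set $S$ is the first of the rows containing the most elements of $S$. Put $s_v(S)=\rho(S)$ if the row of $v$ misses $S$ or is its leading row, and $s_v(S)=-\rho(S)$ otherwise.

The first consumer buys $\Y$. From then on the following statements hold: every row meeting $N$ also meets $Y$; the leading row of $Y$ misses $N$; and every other row contains at most one element of $Y$. Indeed, these statements imply $\rho(Y)>\rho(N)$, so the next consumer $v$ buys $\Y$ exactly when $s_v(Y)>0$. If her row misses $Y$, she becomes its only buyer; this row can take the lead only if the old leading row has just one element of $Y$. If her row is the leading row, she buys $\Y$ and it stays leading. Otherwise she buys $\N$. Each case preserves the statements. Hence $|Y|\le r+(r-1)$.
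\end{proof}

When influences are additive and of unit size, integrality can replace condition (\ref{eq:rebel}). The same device drives the rest of the paper.

\begin{proposition}\label{prop:unit}
Suppose that $s_v(S)=-\sum_{u\in S}w_{vu}$ for all $v$ and $S\subseteq F(v)$, where every $w_{vu}$ is $1$ or $-1$. Then, for arbitrary gaps $\delta_v\ge0$, there are two schedules such that each consumer buys $\Y$ in at least one of them.
\end{proposition}
\begin{proof}
Let $t_v=\lfloor\delta_v\rfloor$, and let $b_i(v)$ be the balance of $v$ after $\pi_i$, defined as for weighted rebels. She prefers $\Y$ exactly when $b_i(v)\le t_v$. Starting from empty $\pi_1,\pi_2$, we treat the consumers one by one and keep $b_1(v)+b_2(v)\le2t_v+1$ for all untreated $v$.

If equality holds for some untreated $v$, then exactly one of her balances is at most $t_v$. Append her to both partial schedules. She makes opposite decisions, so no sum changes. Otherwise every sum is at most $2t_v$. Take any untreated $v$, and append her only to one $\pi_i$ with $b_i(v)\le t_v$. Each sum grows by at most $1$. In both cases $v$ buys $\Y$ once. At the end, complete both partial schedules arbitrarily.
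\end{proof}

\subsection{When $\N$ is more profitable}
In this subsection all consumers are plain rebels, and each follows at least one node. (A consumer who follows nobody always buys $\Y$.) Writing $b_i(v)$ for the balance after $\pi_i$, consumer $v$ prefers opposite products after $\pi_1$ and $\pi_2$ whenever
\begin{equation}\label{eq:opp}
b_1(v)+b_2(v)=1\qquad\text{or}\qquad b_1(v)=-b_2(v)\ne0.
\end{equation}
We make all consumers outside a set $Z$ decide oppositely, and sell $\N$ to $Z$ in a third schedule. As in \cite{ccw}, where a maximal independent set plays this role, we keep $Z$ disjoint from a set $X$ that can buy $\Y$ at the start.

Fix a maximal acyclic set $X$, and order it so that no member follows an earlier member. Below, $R$ is the set of untreated nodes. A node of $X\cap R$ is \emph{exposed} if it follows a node outside $R$. To \emph{mirror} a node is to append it to both $\pi_1$ and $\pi_2$ and delete it from $R$.

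\begin{algorithm}\label{alg:N}
{\em Input}: Network $D$ and the ordered set $X$. {\em Output}: Partial schedules $\pi_1,\pi_2$ and a set $Z$.
\end{algorithm}
\hrule
\begin{enumerate}
\item $R\leftarrow V$, $Z\leftarrow\emptyset$; let $\pi_1,\pi_2$ be empty.
\item {\bf While} $R\ne\emptyset$ {\bf do}
\item\label{st:pick} \quad Choose $u\in R\setminus X$. {\bf If} $b_1(u)\ne0$, {\bf then} mirror $u$;

\quad {\bf else} append $u$ to $\pi_1$ only, and move $u$ from $R$ to $Z$.
\item\label{st:clean} \quad {\bf While} $R$ contains an exposed node or a follower of a node of $Z$ {\bf do}

\qquad mirror the earliest exposed node if there is one, and otherwise any such follower.
\item {\bf End-while}
\end{enumerate}
\hrule

\begin{clm}\label{clm:N}
The choice in Step~\ref{st:pick} is always possible, and every mirrored node makes opposite decisions. The final set $Z$ is acyclic and disjoint from $X$.
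\end{clm}
\begin{proof}
Whenever Step~\ref{st:pick} begins, no node is exposed and no node of $R$ follows a node of $Z$. If $R\subseteq X$, then $R$ is acyclic, so some node of $R$ follows nobody in $R$. She follows someone, and is therefore exposed, a contradiction. So $u$ exists. Also $Z\cap X=\emptyset$, and no node of $Z$ follows a node that entered $Z$ before her. Hence $Z$ is acyclic.

We prove the statement on decisions by induction over time. The nodes of $Z$ buy $\Y$ under $\pi_1$ and are absent from $\pi_2$. So for $v\in R$ the sum $b_1(v)+b_2(v)$ is the number of nodes of $Z$ that $v$ follows, which is $0$ or $1$. Thus (\ref{eq:opp}) holds for a node mirrored in Step~\ref{st:pick}, and for any follower of a node of $Z$.

The remaining case is an exposed node $x$ that follows no node of $Z$. Nodes leave $R$ one at a time, so on becoming exposed, $x$ follows exactly one node outside $R$. From then until she is mirrored, only earlier members of $X$ leave $R$, and she follows none of them. Hence $b_1(x)=-b_2(x)=\pm1$ when she is mirrored, and (\ref{eq:opp}) holds again.
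\end{proof}

\begin{theorem}\label{thm:N}
In a directed network of plain rebels in which everyone follows someone, one can find in polynomial time three schedules such that each consumer buys $\N$ in at least one of them. In particular, one of them has at least $n/3$ decisions of $\N$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:N}. By Claim~\ref{clm:N}, every node outside $Z$ buys $\N$ under $\pi_1$ or $\pi_2$. Let $\pi_3$ consist of batch $X$ followed by batch $Z$. All of $X$ buys $\Y$. Every node of $Z$ follows a node of $X$, so all of $Z$ buys $\N$. Complete the three partial schedules arbitrarily.
\end{proof}

Every schedule of a directed triangle has exactly one $\N$ decision, so disjoint directed triangles show that the bound is tight.

\section{Three or more products}
Now there are products $1,\ldots,k$, in decreasing order of quality, with $k\ge2$. A plain rebel sees a vector $c=(c_1,\ldots,c_k)$, where $c_i$ is the number of earlier buyers of product $i$ whom she follows. She buys product $\phi(c)$, the least index at which $c$ is minimum. Product numbers are read modulo $k$. We want to sell product $1$.

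\subsection{Rotating the products}
Renaming the products cyclically does not respect the rule for ties. One additional buyer of product $1$ repairs this exactly. Define
\[
T(c_1,\ldots,c_k)=(c_k+1,c_1,\ldots,c_{k-1}).
\]

\begin{lemma}\label{lem:rot}
For every integer vector $c$ we have $\phi(Tc)\equiv\phi(c)+1\pmod k$.
\end{lemma}
\begin{proof}
The index $\phi(c)$ is the unique minimizer of the key $kc_i+i$ over $1\le i\le k$. For $i<k$, the key of $i+1$ in $Tc$ is $(kc_i+i)+1$. The key of $1$ in $Tc$ is $k(c_k+1)+1=(kc_k+k)+1$. So $T$ rotates the keys and adds $1$ to each.
\end{proof}

One rotation can be arranged without losing any consumers.

\begin{lemma}\label{lem:two}
In every directed network of plain rebels, one can find in polynomial time a schedule $\beta$ and a partial schedule $\gamma$ such that every buyer of product $2$ under $\beta$ buys product $1$ under $\gamma$.
\end{lemma}
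\begin{proof}
We build them in rounds. Each node placed in both buys some product $i$ under $\beta$ and product $i-1$ under $\gamma$. Each node placed only in $\beta$ buys product $1$, and has no untreated follower at the end of its round.

To start a round, take an untreated node $u$. If she sees $c$ after $\gamma$, then she sees $(c_k,c_1,\ldots,c_{k-1})$ after $\beta$. Suppose that she prefers a product $i\ge2$ after $\beta$. Then $c_k$ is not a minimum entry, and $\phi(c)=i-1$. Append her to both and end the round.

Otherwise append $u$ to $\beta$ only, where she buys product $1$. Then append all her untreated followers to both, one at a time. Each of them sees some vector $c'$ after $\gamma$ and the vector $Tc'$ after $\beta$. By Lemma~\ref{lem:rot}, her two decisions are related as required.
\end{proof}

\subsection{Schedules for the best product}
For the other $k-2$ rotations we supply the additional buyers in advance. Let $\Delta\ge1$ be an upper bound on the number of nodes that any consumer follows, and put $\lambda=11(1+\lfloor\log_2\Delta\rfloor)$. The next lemma uses the standard sampling argument for unique coverage; see \cite{dfhs}.

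\begin{lemma}\label{lem:unique}
Given a nonempty set $P\subseteq V$, one can find in polynomial time either an acyclic subset of size at least $|P|/2$, or disjoint sets $U,P'\subseteq P$ such that $U$ is acyclic, $|P'|\ge|P|/\lambda$, and every node of $P'$ follows exactly one node of $U$.
\end{lemma}
\begin{proof}
Let $X$ be a maximal acyclic subset of $P$, and assume that $|X|<|P|/2$. Each $v\in P\setminus X$ follows some number $d_v\in[1,\Delta]$ of nodes of $X$. For some integer $i\ge0$, at least $|P|/(2(1+\lfloor\log_2\Delta\rfloor))$ of these nodes have $2^i\le d_v<2^{i+1}$. Put each node of $X$ into $U$ independently with probability $p=2^{-i-1}$. Each such $v$ follows exactly one node of $U$ with probability
\[
d_vp(1-p)^{d_v-1}\ge\tfrac12(1-p)^{1/p-1}\ge\frac1{2e}.
\]
Let $P'$ consist of those for which this happens. Since $4e<11$, its expected size is at least $|P|/\lambda$. The method of conditional expectations finds a choice of $U$ that is at least as good.
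\end{proof}

\begin{theorem}\label{thm:k}
Consider $k\ge2$ products and a directed network of plain rebels, each following at most $\Delta$ nodes, where $\Delta\ge1$. One can find in polynomial time a schedule in which product $1$ has at least
\[
\frac{n}{k\,\bigl(11(1+\lfloor\log_2\Delta\rfloor)\bigr)^{k-2}}
\]
buyers.
\end{theorem}
\begin{proof}
Put $P_0=V$. For $j=1,\ldots,k-2$, apply Lemma~\ref{lem:unique} to $P_{j-1}$. If it returns a large acyclic set, schedule that set first, as a batch. All its members buy product $1$, and there are at least $n/(2\lambda^{j-1})$ of them, which suffices. Otherwise call the returned sets $U_j$ and $P_j$.

We thus obtain disjoint sets $U_1,\ldots,U_{k-2}$ and $P=P_{k-2}$, with $|P|\ge n/\lambda^{k-2}$. Each node of $U_i$ follows exactly one node in each of $U_1,\ldots,U_{i-1}$. Each node of $P$ follows exactly one node in every $U_i$. Apply Lemma~\ref{lem:two} to $D[P]$ to get $\beta$ and $\gamma$, and let $\beta[v]$ be the decision of $v$ under $\beta$.

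For $0\le j\le k-2$, let $\pi_j$ consist of batches $U_1,\ldots,U_j$, followed by $P$ in the order $\beta$. By induction on $i$, each node of $U_i$ with $i\le j$ sees exactly one buyer of each of the products $1,\ldots,i-1$ and no other buyer. So she buys product $i$.

We claim that each $v\in P$ buys $\beta[v]+j$ under $\pi_j$. Suppose that this holds for her predecessors in $\beta$, and let $c$ be the vector she sees under $\beta$. Under $\pi_j$ she sees $c$ rotated by $j$ places, with one added in each of the coordinates $1,\ldots,j$. This vector is $T^jc$, so the claim follows from Lemma~\ref{lem:rot}.

Hence $v$ buys product $1$ under $\pi_j$ if $\beta[v]\equiv1-j\pmod k$. As $j$ ranges over $0,\ldots,k-2$, this covers every value of $\beta[v]$ except $2$, and that value is covered by $\gamma$. One of these $k$ partial schedules therefore sells product $1$ to at least $|P|/k$ consumers.
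\end{proof}

\section{Conclusion}
The half-market guarantee for the better of two products needs neither mutual attention nor a majority rule. It holds in every directed network of conformists and of rebels satisfying (\ref{eq:rebel}), and the approximation ratio that it gives is optimal unless $\mathrm{P}=\mathrm{NP}$.

The main question left open is whether the logarithmic factors in Theorem~\ref{thm:k} can be removed; complete networks show that one cannot guarantee more than $\lceil n/k\rceil$. We also do not know whether Theorem~\ref{thm:N} extends to general rebels, whether Theorem~\ref{thm:hard} holds for plain rebels, or whether Proposition~\ref{prop:unit} holds for arbitrary real weights.

\end{document}
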